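# On Estimation of Modal Regression at the Parametric Rate Using Multiple Quantile Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the usual smoothness conditions, modal regression estimators that allow skewed errors of unknown form converge at the rate $n^{-2/7}$. We show that, in the linear quantile regression model, the modal regression coefficients and the average marginal effects on the mode can be estimated at the rate $n^{-1/2}$, provided that the quantile level of the mode varies with the covariates. If this level ranges over an interval of length $\Delta$, the minimax rate is $\min\{n^{-2/7},(n\Delta^3)^{-1/2}\}$, and one estimator attains it for all $\Delta$. We also determine the minimax rate for every smoothness $a>2$ of the conditional density. The parametric rate requires $a\ge 9/4$ in general, but only $a>2$ when the mode is linear. In sparse high-dimensional models, the coefficients can be estimated at the rate $\sqrt{s\log(p\vee n)/n}$.

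## 1 Introduction

Modal regression describes how the most likely value of an outcome depends on covariates. It is most useful for skewed outcomes, but its precision is then poor. The linear modal regression estimators of Kemp and Santos Silva [11] and Yao and Li [17] converge at the rate $n^{-2/7}$, although their target is a finite-dimensional coefficient. The root-$n$ results that we know of tie the mode to an easier parameter, through symmetry [13], homogeneous errors, or a parametric family [7].

Ohta and Hara [14] proposed to recover the mode from the linear quantile regression process. They argued that linearity of all the quantiles should yield a rate faster than $n^{-2/7}$. Later work did not find this gain. Ota, Kato and Hara [15] obtained a pointwise rate of nearly $n^{-1/4}$, and Zhang, Kato and Ruppert [18] reached $n^{-2/7}$ by smoothing; see also Finn and Horta [6].

Two questions therefore remain. The first is whether linear quantiles improve the rate of modal regression at all. The second is whether any improvement survives in high dimensions, where [14] establishes only consistency.

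In this study, we answer both questions for regression coefficients, average marginal effects and other smooth averages of the modal function. The answer depends on the *modal level* $\tau_x$, the quantile level at which the mode lies. When $\tau_x$ varies with $x$, the modes at different covariate values are read from different parts of one coefficient curve, and their estimation errors average out.

We make three contributions. First, we construct a root-$n$ consistent and asymptotically normal estimator. It assumes neither symmetry nor a linear mode, and the only optimization it needs is quantile regression.

Second, we find the minimax rate, without logarithmic gaps, as a function of the sample size, the smoothness and the range $\Delta$ of the modal level. The gain vanishes if $\Delta=0$, as in every location-scale model. It also vanishes if the quantiles are not assumed to be linear.

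Third, we prove a dimension-free error bound, which transfers the rate of sparse quantile regression to the modal coefficients. We also characterize the models with $\Delta>0$ in which both the quantiles and the mode are linear.

Section 2 reviews quantile regression, and Section 3 defines the method. Section 4 states the main theorems, which Section 5 compares with earlier work. Section 6 gives two extensions, and Section 7 concludes.

**Notation.** The outcome is $Y\in\mathbb R$ and the regressor is $X=(1,Z^\top)^\top\in\mathbb R^p$, with $p\ge2$. We always write $x=(1,z^\top)^\top$. The set $\mathcal Z\subset\mathbb R^{p-1}$ is compact and convex with $0$ in its interior, and $\mathcal X=\{1\}\times\mathcal Z$. We fix $\mathcal T=[t_0,t_1]$, write $\mathcal T_\kappa=[t_0-\kappa,t_1+\kappa]$, and fix $\kappa>0$ with $\mathcal T_{2\kappa}\subset(0,1)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{C^r}$ is the Hölder norm; for integer $r$, the derivative of order $r-1$ is Lipschitz. The dimension $p$ is fixed except in Section 6.2.

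## 2 Preliminaries

### 2.1 Quantile Regression

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The linear quantile model states that the conditional quantile function is $Q_x(\tau)=x^\top\beta(\tau)$. We may then write $Y=X^\top\beta(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. The quantile regression estimator [12] is
$$\hat\beta(\tau)\in\arg\min_b\sum_{i=1}^n(Y_i-X_i^\top b)\big(\tau-1\{Y_i\le X_i^\top b\}\big).$$

### 2.2 Statistical Property of Quantile Regression

Put
$$H(\tau)=\Big(E\frac{XX^\top}{X^\top\beta'(\tau)}\Big)^{-1},\qquad \xi(\tau)=H(\tau)X\big(\tau-1\{U\le\tau\}\big),$$
and let $\bar\xi$ be the sample average of $\xi$. The following Bahadur representation is standard. We include a proof because we need it uniformly over the model.

**Lemma 2.1.** *Under Assumptions A0–A2 of Section 4, for large $n$ and with probability at least $1-C/n$,*
$$\sup_{\tau\in\mathcal T_\kappa}|\hat\beta(\tau)-\beta(\tau)-\bar\xi(\tau)|\le Cq_n,\qquad q_n=(\log n/n)^{3/4}.$$

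By Donsker's theorem, it follows that $\sup_{\mathcal T_\kappa}|\hat\beta-\beta|=O_p(n^{-1/2})$.

## 3 Proposed Modal Regression Method

The conditional density at $Q_x(\tau)$ equals $1/x^\top\beta'(\tau)$. As in [14], the modal level and the mode are therefore
$$\tau_x=\arg\min_{\tau\in\mathcal T}x^\top\beta'(\tau),\qquad m(x)=x^\top\beta(\tau_x).$$
Our target is
$$\psi=\int\omega(z)m(x)\,dz,$$
where the weight $\omega\in C^\infty(\mathbb R^{p-1})$ is supported in $\mathcal Z$ and satisfies $\mu:=\int\omega(z)x\,dz\ne0$.

For examples, let $w$ be a smooth probability density supported in $\mathcal Z$. The choice $\omega=w$ gives the average mode. The choice $\omega=-\partial_jw$ gives the average marginal effect $\int w\,\partial_jm$. The choice $\omega=w\cdot(\Sigma^{-1}x)_j$, with $\Sigma=\int w\,xx^\top dz$, gives the $j$-th coordinate of
$$\theta=\arg\min_{t\in\mathbb R^p}\int\big(m(x)-x^\top t\big)^2w(z)\,dz.\tag{1}$$
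If the mode is linear, $\theta$ is the coefficient estimated in [11, 17], whatever $w$ is.

For a unimodal density, $x^\top\beta''(\tau)$ is negative exactly when $\tau<\tau_x$. Hence $m=m_\beta$, where for any twice differentiable curve $b$ we define
$$m_b(x)=x^\top b(t_0)+\int_{\mathcal T}x^\top b'(\tau)\,1\{x^\top b''(\tau)<0\}\,d\tau.\tag{2}$$
Integrating over $z$ first gives $\psi=\Psi(\beta)$, where
$$\Psi(b)=\mu^\top b(t_0)+\int_{\mathcal T}b'(\tau)^\top G(b''(\tau))\,d\tau,\qquad G(v)=\int\omega(z)\,x\,1\{x^\top v<0\}\,dz.\tag{3}$$
This identity is the basis of the paper. The minimization over $\tau$ has disappeared, and $G$ is a known function that is smooth away from the origin. We will see that $\beta''$ avoids the origin exactly when the modal level is not constant.

Let $K$ be a smooth even kernel supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\lceil a\rceil$. Here $a$ is the smoothness in A2 below. Write $K_h=K(\cdot/h)/h$, and take $n$ even for simplicity.

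**Algorithm 1 (Averaged modal regression).**

1. Split the sample into halves, and compute their quantile regression processes $\hat\beta_1,\hat\beta_2$.
2. Set $b_k=K_h*\hat\beta_k$ on $\mathcal T$, and $\bar b=(b_1+b_2)/2$.
3. Set $\hat m=2m_{\bar b}-\tfrac12(m_{b_1}+m_{b_2})$.
4. Return $\hat\psi=\int\omega\hat m\,dz$.

Step 3 is the classical half-sample jackknife. It removes the leading bias caused by the nonlinearity of $\Psi$. Cattaneo, Crump and Jansson [5] use a generalized jackknife for the same purpose for average derivatives.

## 4 Theoretical Analyses

We give an overview after each theorem and full proofs in the Appendix.

**Assumption 4.1.** Fix $a>2$ and $M\ge1$.

- **A0.** $Q_x(\tau)=x^\top\beta(\tau)$ for all $x\in\mathcal X$ and $\tau\in(0,1)$.
- **A1.** $X\in\mathcal X$ almost surely, and the eigenvalues of $E[XX^\top]$ are at least $1/M$.
- **A2.** $\|\beta\|_{C^{a+1}(\mathcal T_{2\kappa})}\le M$, and $x^\top\beta'(\tau)\ge1/M$ on $\mathcal X\times\mathcal T_{2\kappa}$.
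- **A3.** For every $x\in\mathcal X$, we have $\tau_x\in[t_0+1/M,\,t_1-1/M]$ and
$$(\tau-\tau_x)\,x^\top\beta''(\tau)\ge(\tau-\tau_x)^2/M\qquad(\tau\in\mathcal T).$$

A1 does not require the design to have a density. A2 says that the conditional density has smoothness $a$; the usual case is $a=3$. A3 says that, over the quantile range $\mathcal T$, the density is unimodal with a nondegenerate peak. Thus $m(x)$ is the global mode whenever the latter lies in this range.

Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $a,M,\mathcal Z,\mathcal T,\kappa,\omega,K$.

By A3, $x\mapsto\tau_x$ is continuous, so its range is an interval $I=[\tau_-,\tau_+]$. We define
$$\Delta=\tau_+-\tau_-.$$
Since $1-2\tau_x$ is the skewness measure of Arnold and Groeneveld [1], $\Delta$ measures how much the skewness changes with the covariates. Note that $\Delta=0$ if and only if the whole vector $\beta''$ vanishes somewhere in $\mathcal T$. This is a system of $p\ge2$ equations in one unknown, so $\Delta>0$ is the generic case.

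### 4.1 Convergence of the Estimator $\hat\psi$

For $\delta\in[0,1]$, put $h_0=n^{-1/(2a+1)}$, $\bar\delta=\max(\delta,h_0)$, and
$$\rho_n(\delta)=\frac1{\sqrt{n\bar\delta^3}}+\frac1{\bar\delta}\,(n^2\bar\delta)^{-\frac{2(a-1)}{4a+1}}.\tag{4}$$
For $a\ge5/2$, the first term dominates.

**Theorem 4.1 (Error rate of $\hat\psi$).** *Assume A0–A3, and let $n$ be large.*

*(i) If $\Delta\ge\delta$ and $h=(n^2\bar\delta)^{-1/(4a+1)}$, then $E\min(|\hat\psi-\psi|,1)\le C\rho_n(\delta)$.*

*(ii) If $a\ge5/2$ and $h=h_0$, then for every value of $\Delta$,*
$$E\min(|\hat\psi-\psi|,1)\le C\min\Big\{n^{-\frac{a-1}{2a+1}},\ (n\Delta^3)^{-1/2}\Big\}.$$

**Proof Overview.** A3 gives $|\beta''|\ge c\Delta$, so we can expand (3) around $\beta$. In the linear term, integration by parts moves a derivative from the estimation error to a deterministic weight. This replaces the usual variance $1/(nh^3)$ by $1/(n\Delta^3)$. The jackknife turns the quadratic term into a product of errors from independent samples.

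**Theorem 4.2 (Asymptotic normality).** *Fix a distribution satisfying A0–A3 with $a>9/4$ and $\Delta>0$, and let $h=n^{-1/5}\log n$. Then*
$$\sqrt n(\hat\psi-\psi)\to N(0,V)\quad\text{in distribution},\qquad 0<V<\infty,$$
*where $V=E\phi^2$ and $\phi$ is given in (13).*

*Suppose in addition that $Z$ has a density $p_Z$, possibly unknown, and that $\omega=\omega_0p_Z$ for a known bounded function $\omega_0$. Then the same limit holds for $n^{-1}\sum_i\omega_0(Z_i)\hat m(X_i)$ in place of $\hat\psi$, with variance $V+\operatorname{Var}(\omega_0(Z)m(X))$.*

**Proof Overview.** With this bandwidth, only the linear stochastic term remains. Its variance is positive by a Gronwall argument.

Confidence intervals do not require an estimate of $V$. If $\hat\psi$ is computed on each of $q\ge2$ disjoint subsamples of equal size, with $q$ fixed, their $t$-statistic converges to Student's $t_{q-1}$, as in [9].

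### 4.2 Optimality of the Rate

**Theorem 4.3 (Minimax lower bound).** *Let $M$ be sufficiently large, and fix any distribution of $X$ satisfying A1. There are $c,\delta_0>0$ with the following properties.*

*(i) For large $n$, every $\delta\in[0,\delta_0]$ and every estimator $\tilde\psi$,*
$$\sup_PP\big(|\tilde\psi-\psi|\ge c\rho_n(\delta)\big)\ge c,$$
*where $P$ ranges over the distributions satisfying A0–A3 and $\delta\le\Delta\le\delta/c$.*

*(ii) If $P$ is further required to have a linear mode, the bound holds with $(n\bar\delta^3)^{-1/2}$ in place of $\rho_n(\delta)$.*

*(iii) Suppose that A0 is replaced by linearity of the mode, and that A2 and A3 are imposed on each $Q_x$. Then, for fixed $\delta\in(0,\delta_0]$ and all sufficiently large $n$, the bound holds with $n^{-(a-1)/(2a+1)}$ in place of $\rho_n(\delta)$.*

**Proof Overview.** We start from a hyperbola $\beta$ with $\beta''=\beta$, whose mode is identically zero. For the first term of (4), we slide the part of the curve that carries the modes along itself. For the second, we add small bumps with random signs, following [3, 4].

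## 5 Comparisons of Error Rates to Existing Methods

The following results are the benchmarks for a three times differentiable conditional density.

**Result 5.1 (Linear modal regression [11, 17]).** *If the mode is linear, then under regularity conditions the kernel estimator of $\theta$ has error $O_p(h^2+(nh^3)^{-1/2})$.*

**Result 5.2 (Smoothed quantile regression [18]).** *Under A0 and regularity conditions, $m(x)$ is estimated at a fixed $x$ with error $O_p(h^2+(nh^3)^{-1/2})$.*

Both give $n^{-2/7}$ at best. Theorems 4.1 and 4.3, with Theorem 6.1 below, give the following minimax rates for $\psi$ under A0.

| Model | $\Delta=0$ | $\Delta\ge\delta$, for small fixed $\delta>0$ |
|---|---|---|
| $a=3$ | $n^{-2/7}$ | $n^{-1/2}$ |
| $a\ge9/4$ | $n^{-(a-1)/(2a+1)}$ | $n^{-1/2}$ |
| $2<a<9/4$ | $n^{-(a-1)/(2a+1)}$ | $n^{-4(a-1)/(4a+1)}$ |
| linear mode, $a>2$ | $n^{-(a-1)/(2a+1)}$ | $n^{-1/2}$ |

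First, the table settles the question raised in [14]. The two distributions used for Theorem 4.3(ii) have different modes at every $x$. Thus, for $a=3$, the classical pointwise barrier $n^{-2/7}$ [16] persists under A0, and the rate near $n^{-1/3}$ suggested in [14] cannot hold uniformly over this class. For the coefficients, however, A0 gives the full parametric rate. The range $\Delta$ acts as a bandwidth that causes no bias. Theorem 4.3(iii) shows that A0 is responsible for the gain.

Second, two lines of work are close to ours in technique. Kato and Sasaki [10] recently showed that linear quantiles make the unconditional quantile partial effect root-$n$ estimable, also because errors at different quantile levels average out. After averaging, their target is a smooth functional of $\beta$ itself. Ours remains nonlinear in $\beta''$, and it becomes singular as $\Delta\to0$. The threshold $9/4$ and the exponent $4(a-1)/(4a+1)$ are those found by Bickel and Ritov [3] and Birgé and Massart [4] for integral functionals of a density and its first derivative. What is new here is that averaged modes have the form (3), and the sharp dependence of the rate on $\Delta$.

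## 6 Some Extensions of the Proposed Method

### 6.1 Linear Modes and a Law of Equal Areas

For vectors $u,v$, write $u\wedge v=uv^\top-vu^\top$. When the mode is linear, there is a least squares estimator that needs less smoothness.

Let $b=K_h*\hat\beta$, computed from the full sample. Let $\hat I$ be the smallest closed interval containing all minimizers of $x^\top b'$ over $\mathcal T$, for all $x\in\mathcal X$. Rescale a fixed smooth compactly supported probability density to the second and the fourth fifth of $\hat I$, and call the results $\varphi_1,\varphi_2$. Define
$$\check\theta\in\arg\min_{t\in\mathbb R^p}\sum_{j=1}^2\Big\|\int\varphi_j(\tau)\,b''(\tau)\wedge\big(b(\tau)-t\big)\,d\tau\Big\|_F^2.\tag{5}$$

**Theorem 6.1 (Linear modes).** *Assume A0–A3 with any $a>2$, and let $\Delta\ge\delta$ for a fixed $\delta>0$.*

*(i) $m(x)=x^\top\theta$ on $\mathcal X$ if and only if $\beta'\wedge(\beta-\theta)$ is constant on $I$.*

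*(ii) In that case, with $h=n^{-1/6}$, we have $\check\theta-\theta=O_p(n^{-1/2})$, uniformly over such distributions.*

Part (i) is Kepler's second law, with $\tau$ as time: the coefficient curve sweeps out equal areas around $\theta$ in equal times. Estimating $\theta$ amounts to locating the center of force from an observed orbit.

### 6.2 Sparse and High-dimensional Modal Regression

We now let $p$ be arbitrary and no longer assume a linear mode. Take $\mathcal Z=[-1,1]^{p-1}$ and $w(z)=\prod_jw_0(z_j)$, where $w_0(t)\propto\exp\{-1/(1-t^2)\}$ on $(-1,1)$. For any first-stage estimator $\hat\beta$, put $b=K_h*\hat\beta$ and estimate (1) by
$$\hat\theta=\Sigma^{-1}\int w(z)\,x\,m_b(x)\,dz.$$

**Theorem 6.2 (Dimension-free error bound).** *Assume A0, A2 with $a=3$, and A3. Suppose that $\tau_x$ has variance at least $\delta^2>0$ when $z\sim w$. Put $\varepsilon=\sup_{\mathcal T_\kappa}|\hat\beta-\beta|$. There are $c,C>0$, depending only on $M,\delta,\kappa,K$, such that $h+\varepsilon/h^2\le c$ implies*
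$$|\hat\theta-\theta|\le C\big(\varepsilon+h^4+\varepsilon^2/h^4\big).$$
*In particular, if $\varepsilon=O_p(\varepsilon_n)$ with $\varepsilon_n\to0$, and $h\asymp\varepsilon_n^{1/4}$, then $|\hat\theta-\theta|=O_p(\varepsilon_n)$.*

Suppose that each $\beta(\tau)$ has at most $s$ nonzero entries. Under their design and growth conditions, Belloni and Chernozhukov [2] show that $\ell_1$-penalized quantile regression achieves $\varepsilon_n=\sqrt{s\log(p\vee n)/n}$. By Theorem 6.2, the modal coefficients inherit this rate, with a bandwidth that depends on the order of $s$.

## 7 Conclusion

Linear quantiles make modal regression coefficients and average modal effects root-$n$ estimable when the skewness varies with the covariates. We determined the minimax rate throughout the transition to constant skewness, and showed that the gain persists in sparse high-dimensional models. The results rely on a correctly specified quantile model and on unimodality over $\mathcal T$. We have not addressed whether the variance $V$ can be reduced by a more efficient first stage.

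## References

1. B. C. Arnold and R. A. Groeneveld. Measuring skewness with respect to the mode. *Amer. Statist.* 49, 1995.
2. A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39, 2011.
3. P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 1988.
4. L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.
5. M. D. Cattaneo, R. K. Crump and M. Jansson. Generalized jackknife estimators of weighted average derivatives. *J. Amer. Statist. Assoc.* 108, 2013.
6. E. S. Finn and E. Horta. Convolution mode regression. arXiv:2412.05736, 2024.
7. C. E. Galarza, V. H. Lachos and D. Liu. Regularized parametric modal regression for positive responses with high-dimensional covariates. arXiv:2611.17528, 2026.
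8. E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.
9. R. Ibragimov and U. K. Müller. $t$-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 2010.
10. R. Kato and Y. Sasaki. Root-$n$ asymptotically normal estimation of unconditional quantile partial effects. arXiv:2612.00350, 2026.
11. G. C. R. Kemp and J. M. C. Santos Silva. Regression towards the mode. *J. Econometrics* 170, 2012.
12. R. Koenker. *Quantile Regression*. Cambridge University Press, 2005.
13. M.-J. Lee. Quadratic mode regression. *J. Econometrics* 57, 1993.
14. H. Ohta and S. Hara. On estimation of conditional modes using multiple quantile regressions. arXiv:1712.08754, 2017.
15. H. Ota, K. Kato and S. Hara. Quantile regression approach to conditional mode estimation. *Electron. J. Stat.* 13, 2019.
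16. J. P. Romano. On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* 16, 1988.
17. W. Yao and L. Li. A new regression model: modal linear regression. *Scand. J. Stat.* 41, 2014.
18. T. Zhang, K. Kato and D. Ruppert. Bootstrap inference for quantile-based modal regression. *J. Amer. Statist. Assoc.* 118, 2023.

# Appendix: Proofs

## Proof of Lemma 2.1

We use the following consequence of Talagrand's inequality [8]. For a uniformly bounded class of VC type with variances at most $\sigma^2$, where $\sigma^2\ge\log n/n$, the sample means deviate uniformly from their expectations by at most $C\sigma\sqrt{\log n/n}$, with probability at least $1-C/n$.

Let $S_n(v,\tau)=n^{-1}\sum_iX_i(\tau-1\{Y_i\le X_i^\top(\beta(\tau)+v)\})$. By A2, the conditional density is bounded and Lipschitz on $Q_x(\mathcal T_{2\kappa})$. Hence, for $\tau\in\mathcal T_\kappa$ and $|v|\le c$,
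$$ES_n(v,\tau)=-H(\tau)^{-1}v+O(|v|^2),$$
and the summands of $S_n(v,\tau)-S_n(0,\tau)$ have variance at most $C|v|$. Also $S_n(0,\tau)=H(\tau)^{-1}\bar\xi(\tau)$.

Two applications of the inequality show that, with probability at least $1-C/n$, we have $\sup|\bar\xi|\le C_1\sqrt{\log n/n}$ and
$$-S_n(v,\tau)=H(\tau)^{-1}(v-\bar\xi(\tau))+O(q_n),$$
uniformly over $\tau\in\mathcal T_\kappa$ and $|v|\le2C_1\sqrt{\log n/n}$. The left side is a subgradient of the convex objective divided by $n$. For large $C_2$, it points strictly outward on the sphere $|v-\bar\xi(\tau)|=C_2q_n$. No minimizer can therefore lie outside this sphere. ∎

## Expansion of the Functional $\Psi$

The function $G$ is smooth on $\mathbb R^p\setminus\{0\}$. Indeed, if a slope coordinate of $v$ is nonzero, we integrate first in the corresponding coordinate of $z$, and the endpoint of that integral is smooth in $v$. If $x^\top v$ has no zero on $\mathcal X$, then $G$ is constant near $v$. These cases cover all $v\neq0$. Since $G$ is homogeneous of degree zero, $|\nabla^kG(v)|\le C_k|v|^{-k}$.

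Assume $\Delta>0$. For each $\tau\in\mathcal T$, some $x$ has $|\tau-\tau_x|\ge\Delta/2$, so A3 gives $|\beta''(\tau)|\ge c\Delta$.

Write $\Phi(u,v)=u^\top G(v)$ and $D\eta=(\eta',\eta'')$. Within distance $c\Delta$ of the curve $D\beta$, we have $|\nabla^k\Phi|\le C\Delta^{-k}$ for $k\le3$. On $\mathcal T$, define
$$A=G(\beta''),\qquad B=\nabla_v\Phi(D\beta),\qquad g=A-B',$$
and extend $B$ and $g$ by zero outside $\mathcal T$. We have $A=\mu$ to the left of $I$ and $A=0$ to its right. Both $B$ and $\nabla^2\Phi(D\beta)$ vanish off $I$. The chain rule and A2 give $|A'|\le C\Delta^{-1}1_I$ and $|B'|\le C\Delta^{-2}1_I$, and
$$\|g\|_{L^1}\le C\Delta^{-1},\qquad\|g\|_{L^2}^2\le C\Delta^{-3},\qquad\sup_{|\tau-\tau'|\le h}|B'(\tau)-B'(\tau')|\le C\Big(\frac h{\Delta^3}+\frac{h^{a-2}}{\Delta^2}\Big).\tag{6}$$

**Lemma A.1.** *Let $N$ be the $\Delta/(2M)$-neighborhood of $I$. If $\|\eta\|_{C^2(\mathcal T)}\le c\Delta$, then*
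$$\Psi(\beta+\eta)-\Psi(\beta)=L(\eta)+\Omega(\eta,\eta)+O\Big(\Delta^{-3}\int_N|D\eta|^3\Big),$$
*where*
$$L(\eta)=\mu^\top\eta(t_0)+\int_{\mathcal T}g^\top\eta',\qquad\Omega(\eta,\tilde\eta)=\frac12\int_I(D\eta)^\top\nabla^2\Phi(D\beta)\,D\tilde\eta.$$

*Proof.* Off $N$, A3 gives $|x^\top\beta''|\ge\Delta/(2M^2)$ for all $x$. There $G(\beta''+\eta'')=G(\beta'')$, so the change in the integrand of (3) is exactly linear in $\eta$. On $N$, apply Taylor's theorem to $\Phi$. The linear part is $\mu^\top\eta(t_0)+\int(A^\top\eta'+B^\top\eta'')$, which equals $L(\eta)$ after integration by parts. ∎

## Proof of Theorem 4.1

**Step 1: the smoothed process.** Suppose that $h\le c$ and $nh^4\ge\log^4n$, and put $v_n=(nh^3)^{-1/2}$. Decompose
$$\eta_k:=b_k-\beta=d+e_k+r_k,\qquad d=K_h*\beta-\beta,\qquad e_k=K_h*\bar\xi_k,$$
where $\bar\xi_k$ is the average of $\xi$ over the $k$-th half. Averages over $k=1,2$ are written $\bar\eta,\bar e,\bar r$. The moment conditions on $K$ give $\|d^{(j)}\|_\infty\le Ch^{a+1-j}$ for $j\le2$.

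The function $\xi$ has two bounded derivatives away from $U$. At $U$, both $\xi$ and its derivative have bounded jumps. Therefore
$$|(K_h*\xi)^{(j)}(\tau)|\le C\big(1+h^{-2}1\{|\tau-U|\le h\}\big),\qquad j\le2.$$
Since $\xi$ is centered, this gives $E|e_k^{(j)}(\tau)|^4\le Cv_n^4$ and
$$|\operatorname{Cov}(De_k(\tau),De_k(\tau'))|\le\frac Cn\big(h^{-1}+h^{-3}1\{|\tau-\tau'|\le2h\}\big).\tag{7}$$
Apply Bernstein's inequality on a grid of mesh $n^{-2}$, using $\|e_k\|_{C^3}\le Ch^{-3}$ between grid points. Together with Lemma 2.1, this gives an event $\mathcal E$ of probability at least $1-C/n$ on which
$$\|e_k\|_{C^2}\le Cv_n\sqrt{\log n},\qquad\|r_k^{(j)}\|_\infty\le Cq_nh^{-j}\quad(j\le2).$$
Note that $q_n/h\le n^{-1/2}(\log n)^{-1/4}$. Writing $E_{\mathcal E}[\,\cdot\,]=E[1_{\mathcal E}\,\cdot\,]$, we obtain
$$\big(E_{\mathcal E}|\eta_k^{(j)}(\tau)|^4\big)^{1/4}\le C(h^{a-1}+v_n),\qquad j\le2.\tag{8}$$

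**Step 2: a bound valid for every $\Delta$.** Let $\eta$ be $\eta_1$, $\eta_2$ or $\bar\eta$. By (2) and A3,
$$|m_{\beta+\eta}(x)-m(x)|\le C\Big(|\eta(t_0)|+\int|\eta'|+\int1\{|\eta''(\tau)|\ge c|\tau-\tau_x|\}\,d\tau\Big).$$
Use (8), Chebyshev's inequality and $\int_{\mathbb R}\min(1,\sigma^2/t^2)\,dt=4\sigma$. This gives
$$E_{\mathcal E}|\hat\psi-\psi|\le C(h^{a-1}+v_n).\tag{9}$$

**Step 3: the jackknife expansion.** In Steps 3–5, assume also that $h\le\Delta$ and $n\Delta h^4\ge\log^4n$. On $\mathcal E$, we then have $\|\eta_k\|_{C^2}\le C\Delta(h^{a-2}+(\log n)^{-3/2})$, so Lemma A.1 applies. Since
$$2\Omega(\bar\eta,\bar\eta)-\tfrac12\Omega(\eta_1,\eta_1)-\tfrac12\Omega(\eta_2,\eta_2)=\Omega(\eta_1,\eta_2),$$
we obtain
$$\hat\psi-\psi=L(\bar e)+L(d)+L(\bar r)+\Omega(\eta_1,\eta_2)+R.$$
By (8), $|N|\le2\Delta$ and the two conditions on $h$,
$$E_{\mathcal E}|R|\le C\Delta^{-2}(h^{3a-3}+v_n^3)\le C\big\{\Delta^{-1}h^{2a-2}+(n\Delta^3)^{-1/2}(nh^5)^{-1/2}\big\}.$$

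**Step 4: the linear terms.** Away from $U$, the derivative of $\xi$ is the bounded function
$$\dot\xi(\tau)=H'(\tau)X(\tau-1\{U\le\tau\})+H(\tau)X.$$
The jump of $\xi$ at $U$ is $-H(U)X$. Hence $L(\bar e)$ is the average of $n$ independent copies of the centered variable
$$\phi_h=\mu^\top(K_h*\xi)(t_0)+\int_{\mathcal T}g^\top(K_h*\dot\xi)-(K_h*g)(U)^\top H(U)X.\tag{10}$$
The last term is zero for $U\notin\mathcal T_\kappa$. By (6) and Young's inequality,
$$EL(\bar e)^2\le C/(n\Delta^3).\tag{11}$$
Also, on $\mathcal E$, we have $|L(\bar r)|\le C\Delta^{-1}q_n/h\le C(n\Delta^3)^{-1/2}(\log n)^{-1/4}$.

For the bias, integration by parts gives
$$L(d)=-\int A'^\top d-\int(B'-K_h*B')^\top d'+\int\big((K_h*B')'\big)^\top d.$$
All three integrands vanish outside an interval of length $3\Delta$. Up to constants, $|B'-K_h*B'|$ and $h|(K_h*B')'|$ are bounded by the modulus of continuity in (6). Therefore
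$$|L(d)|\le C\big(\Delta^{-2}h^{a+1}+\Delta^{-1}h^{2a-2}\big).$$

**Step 5: the quadratic terms.** We have $|\Omega(d,d)|\le C\Delta^{-1}h^{2a-2}$. By (7) and the independence of $e_1$ and $e_2$,
$$E\,\Omega(d,e_k)^2\le\frac{Ch^{2a-2}}{n\Delta^4}\Big(\frac{\Delta^2}h+\frac\Delta{h^2}\Big)\le\frac{Ch^{2a-4}}{n\Delta^3},$$
$$E\,\Omega(e_1,e_2)^2\le\frac C{n^2\Delta^4}\Big(\frac{\Delta^2}{h^2}+\frac\Delta{h^5}\Big)\le\frac C{n^2\Delta^3h^5}.$$
The terms containing some $r_k$ have $E_{\mathcal E}$-mean absolute value at most
$$C\Delta^{-1}q_nh^{-2}(h^{a-1}+v_n)\le C(n\Delta^3)^{-1/2}\{h^{a-2}+(nh^5)^{-1/2}\}.$$
Collecting the bounds gives
$$E_{\mathcal E}|\hat\psi-\psi-L(\bar e)|\le C\left\{\frac{(\log n)^{-1/4}+h^{a-2}+(nh^5)^{-1/2}}{\sqrt{n\Delta^3}}+\frac{h^{a+1}}{\Delta^2}+\frac{h^{2a-2}}\Delta\right\}.\tag{12}$$

**Step 6: the bandwidth.** The complement of $\mathcal E$ contributes at most $C/n$ to the risk. In (i), if $\delta\le h_0$, then $h=h_0$ and (9) suffices.

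If $\delta>h_0$, then $h\le h_0\le\Delta$. The quantity $n\delta h^4$ increases with $\delta$, so it is at least $nh_0^5=n^{(2a-4)/(2a+1)}$. Thus (11) and (12) apply, and we may replace $\Delta$ by $\delta$ on their right sides. Part (i) follows from
$$(n\delta^3)^{-1/2}(nh^5)^{-1/2}=\frac{h^{2a-2}}\delta,\qquad\frac{h^{a+1}}{\delta^2}=\frac{(nh^{2a+1})^{1/2}(h/\delta)^{1/2}}{\sqrt{n\delta^3}}\le\frac1{\sqrt{n\delta^3}}.$$

For (ii), use (9) if $\Delta\le h_0$. Otherwise use (11) and (12), noting that $nh_0^5\ge1$ and that $h_0^{2a-2}\le n^{-1/2}$ for $a\ge5/2$. ∎

## Proof of Theorem 4.2

Here $nh^5\to\infty$ and $h^{a+1}+h^{2a-2}=o(n^{-1/2})$. By (12), $\hat\psi-\psi=L(\bar e)+o_p(n^{-1/2})$. The variable $\phi_h$ in (10) converges in $L^2$ to
$$\phi=\mu^\top\xi(t_0)+\int_{\mathcal T}g^\top\dot\xi-g(U)^\top H(U)X.\tag{13}$$
The central limit theorem gives the stated limit.

To show that $V>0$, write $\phi=\pi(U)^\top X$. The function $\pi$ equals a constant $\pi_0$ on $(t_1,1)$, and
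$$\pi(u)=\pi_0-\int_u^{t_1}H'(\tau)g(\tau)\,d\tau-H(u)g(u)\qquad(t_0<u<t_1).$$
If $V=0$, then $\pi=0$ almost everywhere by A1. Hence $\pi_0=0$, and Gronwall's inequality gives $g=0$ on $\mathcal T$. This contradicts $g=\mu\ne0$ to the left of $I$.

For the last statement, define $\mu_n,G_n,\Psi_n$ by replacing $\omega(z)\,dz$ with the measure that puts mass $\omega_0(Z_i)/n$ at each $Z_i$. For $b=\beta+\eta\in\{b_1,b_2,\bar b\}$, the difference $(\Psi_n-\Psi)(b)-(\Psi_n-\Psi)(\beta)$ equals
$$(\mu_n-\mu)^\top\eta(t_0)+\int\eta'^\top(G_n-G)(b'')+\int\beta'^\top\big\{(G_n-G)(b'')-(G_n-G)(\beta'')\big\}.$$
Half-spaces form a VC class and $Z$ has a density. Hence $\sqrt n(G_n-G)$ is uniformly bounded in probability, and is asymptotically equicontinuous on compact subsets of $\mathbb R^p\setminus\{0\}$. Since $\|\eta\|_{C^2}=o_p(1)$, the display is $o_p(n^{-1/2})$.

The influence function is therefore $\phi+\omega_0(Z)m(X)-\psi$. Its two parts are uncorrelated because $E[\phi\mid X]=0$. ∎

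## Proof of Theorem 4.3

**Step 1: a testing bound.** Let $P_0$ be a law of the sample. Let $\bar P$ be a mixture of laws whose targets all differ from $\psi(P_0)$ by at least $2\rho$. Suppose that $E_0(d\bar P/dP_0)^2\le C_0$.

If $P_0(|\tilde\psi-\psi(P_0)|\ge\rho)\le1/(4C_0)$, then the same event has $\bar P$-probability at most $1/2$, by the Cauchy–Schwarz inequality. In either case, one of the laws gives an error of at least $\rho$ with probability at least $1/(4C_0)$.

**Step 2: the base model.** Let $t_*$ be the midpoint of $\mathcal T$, and write $t=\tau-t_*$. Take $\alpha$ with $1\le x^\top\alpha\le2$ on $\mathcal X$. Take $\nu$ with first coordinate zero, scaled so that $x^\top\nu$ attains both $2$ and $-2$ on $\mathcal X$. Put
$$\beta(\tau)=\alpha\sinh t-\delta\nu\cosh t.$$
For small $\delta_0$, we have $x^\top\beta'=x^\top\beta'''\ge3/4$ on $(0,1)$. Moreover, $\tanh(\tau_x-t_*)=\delta\,x^\top\nu/x^\top\alpha$. Hence $|\tau_x-t_*|\le C\delta$ and $2\delta\le\Delta\le C\delta$. Since $\beta''=\beta$, the mode is $m\equiv0$.

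Each perturbation $\eta$ below is smooth and supported in $\mathcal T$, with $\|\eta\|_{C^{a+1}}\le C\gamma$ for a small constant $\gamma$. The first and third derivatives of $x^\top(\beta+\eta)$ are then at least $1/2$. Consequently, A0–A3 hold for $\beta+\eta$ when $M$ is large.

**Step 3: likelihood ratios.** Fix $x$, and write $Q=x^\top\beta$ and $\zeta=x^\top\eta$. Suppose that $\zeta$ is supported in an interval $S$. For $|\lambda|\le1$, the likelihood ratio of the quantile function $Q+\lambda\zeta$ to $Q$, at the point $Q(u)$, is
$$1+\Lambda_\lambda=Q'(u)/T_\lambda,\qquad T_\lambda=(Q'+\lambda\zeta')(u_\lambda),$$
where $(Q+\lambda\zeta)(u_\lambda)=Q(u)$. It equals one for $u\notin S$.

We have $\partial_\lambda u_\lambda=-\zeta(u_\lambda)/T_\lambda$ and $\partial_\lambda T_\lambda=\zeta'(u_\lambda)+(Q''+\lambda\zeta'')(u_\lambda)\,\partial_\lambda u_\lambda$. Differentiating once more gives
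$$|\Lambda_{\pm1}|\le C\|\zeta\|_{C^1}1_S(u),\qquad|\Lambda_1+\Lambda_{-1}|\le C\big(\|\zeta\|_{C^1}^2+\|\zeta\|_\infty\|\zeta''\|_\infty\big)1_S(u).\tag{14}$$
For perturbations supported in nonoverlapping intervals, the functions $\Lambda$ add.

**Step 4: part (ii), and the first term of (4).** The admissible vectors $\alpha$ contain an open set, so we can choose one with $\mu^\top\alpha\ne0$. Take $\ell=C_1\bar\delta$, with $C_1$ so large that $|\tau_x-t_*|+\bar\delta\le\ell/2$ for all $x$. Put $\epsilon=\gamma(n\bar\delta^3)^{-1/2}$, and note that $\epsilon\le\gamma\bar\delta^{a-1}$.

Let $\chi$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. Define
$$\eta(\tau)=\chi(t/\ell)\,\{\beta(\tau-\epsilon)-\beta(\tau)+\epsilon\alpha\}.$$
The expression in braces is $-\int_0^\epsilon(\beta'(\tau-u)-\alpha)\,du$. For $|t|\le3\ell$, we have $\beta'-\alpha=O(\ell^2)$ and $\beta''=O(\ell)$. Thus $\|\eta^{(j)}\|_\infty\le C_j\epsilon\ell^{2-j}$ for every $j\geq0$. By interpolation, $\|\eta\|_{C^{a+1}}\le C\epsilon\ell^{1-a}\le C\gamma$.

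On $|t|\le\ell$, the new curve is $\beta(\tau-\epsilon)+\epsilon\alpha$. Its modal levels are $\tau_x+\epsilon$, so $\Delta$ is unchanged. Its mode is the linear function $\epsilon\,x^\top\alpha$, so $\psi$ changes by $\epsilon\,\mu^\top\alpha$. By (14), the chi-square divergence for one observation is at most $C\epsilon^2\ell^3\le C/n$. Step 1 proves the claim.

**Step 5: part (iii).** Keep this $\alpha$, and put $\epsilon_x=\gamma h_0^{a-1}x^\top\alpha/Q_x'(\tau_x)$. Add to each $Q_x$ the function
$$\chi\big((\tau-\tau_x)/h_0\big)\,\{Q_x(\tau-\epsilon_x)-Q_x(\tau)+\epsilon_xQ_x'(\tau_x)\}.$$
Since $Q_x''(\tau_x)=0$, the bounds of Step 4 hold with $\ell=h_0$. The new mode is $\gamma h_0^{a-1}x^\top\alpha$, and $\Delta$ changes by $o(1)$. The divergence for one observation is at most $Ch_0^{2a+1}=C/n$. Step 1 applies again.

**Step 6: the second term of (4).** If $\delta\le h_0$, this term is smaller than the first. Assume therefore that $\delta>h_0$, and put $h=(n^2\delta)^{-1/(4a+1)}\le\delta$.

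Now take $\alpha=(1,0,\dots,0)^\top$. The image of $\omega(z)\,dz$ under $z\mapsto x^\top\nu$ has a smooth, compactly supported signed density $\omega_\nu$. Its mass is $\mu^\top\alpha$ and its first moment is $\mu^\top\nu$. Since $\mu\ne0$, we can choose $\nu$ with $\omega_\nu\not\equiv0$. Then $\omega_\nu'$ has a constant sign and is bounded away from zero on some interval $[y_1,y_2]$.

With $y_\lambda=(\sinh t+\lambda)/(\delta\cosh t)$, we have
$$\Phi(\beta',\beta''+\lambda\alpha)=\int_{y_\lambda}^\infty\omega_\nu(y)(\cosh t-\delta y\sinh t)\,dy.$$
For $t\in[\delta y_1,\delta y_2]$, it follows that
$$\partial_\lambda^2\Phi(\beta',\beta''+\lambda\alpha)\big|_{\lambda=0}=-\delta^{-2}\{\omega_\nu'(t/\delta)+O(\delta^2)\}.\tag{15}$$

Divide $t_*+[\delta y_1,\delta y_2]$ into $k=\lceil\delta/h\rceil$ equal intervals, each of length comparable to $h$. Let $\zeta_j$ be $\gamma h^{a+1}$ times a fixed nonzero smooth bump, rescaled to the $j$-th interval. For $\sigma\in\{-1,1\}^k$, put $\eta_\sigma=\alpha\sum_j\sigma_j\zeta_j$. Then $\|\eta_\sigma\|_{C^{a+1}}\le C\gamma$. Each modal level moves by at most $C\gamma h^{a-1}\le\delta/2$, so the new range satisfies $\delta\le\Delta\le C\delta$.

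The number $\Omega_0=\Omega(\eta_\sigma,\eta_\sigma)$ does not depend on $\sigma$. By (15), its part that is quadratic in $\eta_\sigma''$ has absolute value at least $c\gamma^2h^{2a-2}/\delta$. Its mixed part is $O(\gamma^2h^{2a-1})$, and the remainder in Lemma A.1 is $O(\gamma^3h^{3a-3}/\delta^2)$. Both are of smaller order, because $h\le\delta$, $h\to0$ and $a>2$.

Since $L(\eta_\sigma)$ is odd in $\sigma$, at least half of the sign vectors satisfy $L(\eta_\sigma)\Omega_0\ge0$. For these,
$$|\Psi(\beta+\eta_\sigma)-\Psi(\beta)|\ge c\gamma^2h^{2a-2}/\delta.\tag{16}$$

Let $\Lambda_{j,\pm1}$ be the functions of Step 3 for $\zeta_j$. For independent uniform sign vectors $\sigma,\sigma'$, put $W_j=E_0[\Lambda_{j,\sigma_j}\Lambda_{j,\sigma_j'}]$. These variables are independent. By (14), $|W_j|\le Ch^{2a+1}$ and $EW_j\le Ch^{4a+1}$. By Hoeffding's lemma, the likelihood ratio of the uniform mixture has second moment
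$$E\Big(1+\sum_jW_j\Big)^n\le\prod_jEe^{nW_j}\le\exp\{Ck(nh^{4a+1}+n^2h^{4a+2})\}\le C.$$
The last step uses $nh\ge1$ and $n^2\delta h^{4a+1}=1$. Restricting the mixture to the sign vectors in (16) multiplies this bound by at most four. Step 1 completes the proof of (i). ∎

## Proof of Theorem 6.1

(i) The derivative of $\beta'\wedge(\beta-\theta)$ is $\beta''\wedge(\beta-\theta)$, and $\beta''$ never vanishes. The condition therefore says that $\beta(\tau)-\theta$ is a multiple of $\beta''(\tau)$ for all $\tau\in I$. If it holds, then $x^\top\beta''(\tau_x)=0$ gives $m(x)=x^\top\theta$.

Conversely, let the mode be linear and let $\tau$ be interior to $I$. By A3, $x^\top\beta''(\tau)$ takes both signs on $\mathcal X$. Its zero set thus meets the relative interior of $\mathcal X$, and its zeros in $\mathcal X$ span $\beta''(\tau)^\perp$. Each such zero has $\tau_x=\tau$, so $x^\top(\beta(\tau)-\theta)=0$. Hence $\beta(\tau)-\theta$ is a multiple of $\beta''(\tau)$. The endpoints follow by continuity.

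(ii) Constants may now depend on $\delta$. Put $\eta=b-\beta$. Lemma 2.1 and $h^3=n^{-1/2}$ give $\|\eta\|_\infty=O_p(n^{-1/2})$ and $\|\eta'\|_\infty=o_p(1)$, uniformly over the model.

Integrating A3 gives $x^\top\beta'(\tau)-x^\top\beta'(\tau_x)\ge(\tau-\tau_x)^2/(2M)$. Every minimizer of $x^\top b'$ is therefore within $C\|\eta'\|_\infty^{1/2}$ of $\tau_x$. With probability tending to one, the endpoints of $\hat I$ are within $\Delta/10$ of those of $I$. On this event, the $\varphi_j$ are supported in $I$ and have bounded $C^2$ norms.

Put $v_j=\int\varphi_j\beta''$. Choose $x_-$ with modal level $\tau_-$, and $x_0$ with modal level at the midpoint of $\hat I$. By A3,
$$x_-^\top v_1\ge c,\qquad x_-^\top v_2\ge c,\qquad x_0^\top v_1\le-c,\qquad x_0^\top v_2\ge c.$$
Thus $x_-^\top(v_1\wedge v_2)x_0\ge2c^2$. Since $|v_j|\le C$, the lengths of $v_1,v_2$ and the angle between their lines are bounded below. Consequently,
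$$\sum_j\|v_j\wedge t\|_F^2\ge c|t|^2\qquad(t\in\mathbb R^p).$$
With probability tending to one, the same holds for $\int\varphi_jb''=v_j+\int\varphi_j''\eta$. Hence $|\check\theta-\theta|$ is bounded by a constant times the norm of the residuals in (5) at $t=\theta$.

Write $\beta_0=\beta-\theta$. This curve is bounded, because $x^\top\theta=m(x)$ is bounded on $\mathcal X$. The residuals are
$$\int\varphi_j\,b''\wedge(b-\theta)=-\int\varphi_j'\,\big(\beta_0'\wedge\beta_0+\beta_0'\wedge\eta+\eta'\wedge\beta_0+\eta'\wedge\eta\big).$$
The first term vanishes by (i). After integrating the third by parts, the others are bounded by $C\|\eta\|_\infty(1+\|\eta'\|_\infty)=O_p(n^{-1/2})$. ∎

## Proof of Theorem 6.2

All constants in this proof are independent of $p$, and matrices and multilinear maps carry operator norms. Put $\Gamma(v)=\int w\,xx^\top1\{x^\top v<0\}\,dz$. Like $G$, it is smooth away from zero. We first show that
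$$\|\nabla^k\Gamma(v)\|\le C|v|^{-k},\qquad k=0,1,2,3.\tag{17}$$

The case $k=0$ follows from $\|\Sigma\|\le1$. For $k\ge1$, write $v=(v_1,\tilde v)$. If $\tilde v=0$, then $\Gamma$ is locally constant. Otherwise, put $e=\tilde v/|\tilde v|$. For unit vectors $u_1,\dots,u_{k+2}$, let $\Pi(z)=\prod_iu_i^\top x$. Mollify the indicator, differentiate, integrate by parts $k$ times in the direction $e$, and pass to the limit. This gives
$$u_{k+1}^\top\nabla^k\Gamma(v)[u_1,\dots,u_k]\,u_{k+2}=(-|\tilde v|)^{-k}\int_{x^\top v<0}\partial_e^k(w\Pi)\,dz.\tag{18}$$
The integral over the whole space is zero. We may thus use either the half-space or its complement, and one of them lies in $\{|e^\top z|\ge|v_1|/|\tilde v|\}$. By Hoeffding's inequality, this set has $w$-probability at most $2\exp\{-v_1^2/(2|\tilde v|^2)\}$. The same inequality bounds the moments of linear forms, so $\|\partial_e^j\Pi\|_{L^4(w)}\le C$ for $j\le3$.

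Let $l=\log w_0$. Each derivative of $l$ has finite moments of all orders under $w_0$, and
$$\partial_e^i\log w=\sum_je_j^i\,l^{(i)}(z_j).$$
For $i=1$, the summands are independent and centered, so the Marcinkiewicz–Zygmund inequality bounds every moment of the sum. For $i=2,3$, Minkowski's inequality does so, because $\sum_j|e_j|^i\le1$. For $j\le3$, the ratio $\partial_e^jw/w$ is a fixed polynomial in these sums, and hence is bounded in $L^2(w)$.

Leibniz's rule and Hölder's inequality now bound (18) by
$$C|\tilde v|^{-k}\exp\{-v_1^2/(8|\tilde v|^2)\}\le C|v|^{-k},$$
which proves (17).

Next, A3 gives, for every $\tau\in\mathcal T$,
$$|\beta''(\tau)|^2\ge\int w\,(x^\top\beta''(\tau))^2\,dz\ge M^{-2}\int w\,(\tau-\tau_x)^2\,dz\ge\delta^2/M^2.$$
The error $\eta=b-\beta$ satisfies $\|\eta\|_\infty\le C(\varepsilon+h^4)$ and $\|\eta\|_{C^2}\le C(\varepsilon/h^2+h^2)$. By (2),
$$\hat\theta=b(t_0)+\Sigma^{-1}\int_{\mathcal T}\Gamma(b'')b',$$
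and $\theta$ is the same expression at $\beta$. Also $\|\Sigma^{-1}\|\le C$, since $w$ is a centered product density.

Define matrices $\mathsf A=\Gamma(\beta'')$ and $\mathsf B$, where $\mathsf Bu=\nabla\Gamma(\beta'')[u]\beta'$. For small $c$, Taylor's theorem and (17) give
$$\hat\theta-\theta=\eta(t_0)+\Sigma^{-1}\int_{\mathcal T}(\mathsf A\eta'+\mathsf B\eta'')+O(\|\eta\|_{C^2}^2).$$
We have $\mathsf A(t_0)=\Sigma$ and $\mathsf A(t_1)=0$, and $\mathsf B$ vanishes near both endpoints. The linear part therefore equals $\Sigma^{-1}\int(\mathsf B''-\mathsf A')\eta$. By (17) and $\|\beta\|_{C^4}\le M$, both $\mathsf A$ and $\mathsf B'$ are Lipschitz with constant $C$. Hence
$$|\hat\theta-\theta|\le C\big(\|\eta\|_\infty+\|\eta\|_{C^2}^2\big)\le C\big(\varepsilon+h^4+\varepsilon^2/h^4\big).\qquad∎$$
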